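\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Global Finite--Time Exact Tracking with Inputs of Any Finite Smoothness for Smooth MIMO Nonlinear Systems with an Unknown Invertible Input Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust tracking controller is developed for square multi--input multi--output (MIMO) systems $x^{(n)}=F(t,X,\tau)$. The unknown function $F$ is required to be sufficiently smooth and to be a nonsingular, invertible function of the input, with local bounds that are uniform in time. The input need not enter affinely, and no sign, nominal value or bound of the input gain is known. Given exact state measurements and an integer $\ell\geq 1$, a single switching controller makes the tracking error identically zero after a finite time, from every initial condition and for every reference with $n+\ell$ bounded derivatives. The input and its first $\ell$ derivatives remain bounded, and the transient stays in a prescribed tube. For time--invariant affine systems, invertibility of the input gain is also shown to be necessary. A semi--global version with a fixed gain converges in a prescribed time and tolerates small measurement errors. In the absence of such errors it can be realized by output feedback.
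\end{abstract}

\section{Introduction}

Most tracking controllers for uncertain multi--input multi--output (MIMO) systems need some knowledge of the directions in which the inputs act. For linear systems, the adaptive design of \cite{Costa} uses the signs of the leading minors of the high frequency gain. The universal stabilizers of \cite{ByrnesWillems} and \cite{Martensson} avoid such knowledge by searching through gain matrices until one suits the fixed plant. For nonlinear systems, Drakunov \cite{Drakunov} used periodic switching functions to cope with an uncertain control direction. Sliding mode designs for a scalar gain of unknown sign and for an unknown constant gain matrix were given in \cite{BPU} and \cite{OPH}, respectively. The Nussbaum type design of \cite{Zhou} achieves asymptotic tracking under a definiteness condition involving an auxiliary matrix. Dither based designs \cite{Scheinker}, \cite{WangTanPu} need no control direction, and give semi--global practical convergence.

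A separate line of work seeks a vanishing tracking error with a continuous input for systems of the form
\begin{equation}
x^{(n)}=h(X)+g(X)\tau \label{affine}
\end{equation}
where $x,\tau\in\mathbb{R}^m$, the state $X\in\mathbb{R}^{mn}$ collects $x,\dot x,\ldots,x^{(n-1)}$, and $h$ and $g$ are uncertain. Xian \textit{et al.} \cite{Xian} introduced the robust integral of the sign of the error (RISE) for positive definite $g$. When only the signs of the non--zero leading principal minors of $g$ are known, Chen \textit{et al.} \cite{Chen} obtained ultimate boundedness. Under the same assumption, the main theorem of Bidikli \textit{et al.} \cite[Theorem 2]{Bidikli} asserts that a RISE controller with sufficiently large gains drives the tracking error and its first $n$ derivatives to zero, asymptotically and semi--globally.

RISE controllers were later shown to converge exponentially \cite{Patil22}. They have been extended to output feedback for a known input gain \cite{Patil26}, and to prescribed transients for single--input systems with a positive gain \cite{Gkesoulis}. Multivariable super--twisting controllers converge in finite time, but restrict the uncertainty of the input matrix \cite{Moreno}, for instance to a known polytope of full rank matrices \cite{Nunes}. State dependent input matrices were also treated in \cite{BPZ}, locally and under further conditions on the matrix. We know of no published design that achieves exact tracking when $g(X)$ is only known to be invertible.

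The present paper treats the larger class
\begin{equation}
x^{(n)}=F(t,X,\tau) \label{model}
\end{equation}
under the smoothness and invertibility conditions of Assumption \ref{A1}. It uses the same measurements as \cite{Bidikli} and a different controller. The main result, Theorem \ref{T2}, strengthens \cite[Theorem 2]{Bidikli} in four respects.
\begin{enumerate}
\item The leading minors may vanish or change sign, and nothing about the control directions is known. For continuously differentiable systems \eqref{affine} the only condition left is $\det g(X)\neq0$, and Theorem \ref{T4} shows that no controller can dispense with it.
\item The input may enter non--affinely, with no growth condition in $X$ or $\tau$.
\item The input has any chosen number $\ell$ of bounded derivatives, provided that the plant and the reference are correspondingly smooth. The RISE input corresponds to $\ell=1$.
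\item The convergence is global and occurs in finite time, and no gain has to be selected from plant bounds.
\end{enumerate}
This result assumes exact measurements. For a fixed gain chosen from known bounds, we also prove semi--global results on prescribed--time convergence, measurement errors and output feedback.

Several ingredients are borrowed. The dense search through matrices is due to M{\aa}rtensson \cite{Martensson}, and a gain that oscillates as a function of the sliding variable is due to Drakunov \cite{Drakunov}. Exact differentiation, integrators at the input, and transients planned from the current state are taken from higher order sliding mode control \cite{Levant03}, \cite{LevantAl}. Raising a gain when an error threshold is crossed follows Miller and Davison \cite{Miller}. The contribution rests on two further devices. First, the search is laid out along the logarithm of an error norm. Every invertible gain then has confining shells arbitrarily close to zero, so exact tracking persists while the control directions move. Second, the input is returned to zero after each unsuccessful attempt. The gain needed for success is then independent of the earlier attempts, which makes the result global.

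Section II derives the error system and Section III defines the controller. Section IV contains the stability results, Section V gives two examples, and Section VI concludes. The proofs are collected in the appendices.

\section{Error System Development}

Fix an integer $\ell\geq1$ and take the initial time to be zero. Norms are Euclidean or induced by the Euclidean norm. Relations that involve the derivative of a Lipschitz function are understood almost everywhere.

\begin{assumption}\label{A1}
The function $F$ is of class $\mathcal{C}^\ell$, and the input gain $G\triangleq\partial F/\partial\tau$ is of class $\mathcal{C}^1$ and invertible. There is an unknown non--decreasing function $\mu$ such that, for all $t\geq0$, $R>0$ and $\|X\|\leq R$:
\begin{enumerate}
\item[(a)] if $\|\tau\|\leq R$, then $F$, its partial derivatives up to order $\ell$, the first partial derivatives of $G$, and $G^{-1}$ have norm at most $\mu(R)$;
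\item[(b)] if $\|F(t,X,\tau)\|\leq R$, then $\|\tau\|\leq\mu(R)$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{R1}
By compactness, \eqref{affine} satisfies Assumption \ref{A1} whenever $h,g\in\mathcal{C}^\ell$ and $\det g(X)\neq0$ for all $X$. With $\ell=1$ this includes every plant of \cite{Bidikli}. The assumption also holds for a smooth time--invariant $F$ such that each $F(X,\cdot)$ is a diffeomorphism of $\mathbb{R}^m$. In that case $(X,\tau)\mapsto(X,F)$ is a bijective local diffeomorphism, and continuity of its inverse gives (b).
\end{remark}

The reference $x_r$ has a Lipschitz derivative of order $n+\ell-1$, and for some unknown $R_0$
\begin{equation}
\|X(0)\|\leq R_0,\qquad \|x_r^{(i)}(t)\|\leq R_0,\quad i=0,\ldots,n+\ell. \label{ref}
\end{equation}
The tracking error is $e\triangleq x_r-x$. For $i\leq n-1$, let $\hat e^{(i)}$ denote the measured value of $e^{(i)}$. The measurement errors are measurable functions of time with norm at most $\delta$. The main result concerns $\delta=0$; the lemmas allow $\delta>0$ for use in Theorem \ref{T3}.

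Choose $T>0$ and a $\mathcal{C}^\infty$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/3]$ and $0$ on $[2/3,\infty)$. At each $\sigma\in\{0,T,2T,\ldots\}$, a transient for the error is planned as
\begin{equation}
p(t)\triangleq\chi\Big(\frac{t-\sigma}{T}\Big)\sum_{i=0}^{n_\sigma}\hat e^{(i)}(\sigma)\frac{(t-\sigma)^i}{i!},\qquad \sigma\leq t<\sigma+T \label{p}
\end{equation}
where $n_0=n-1$, $n_\sigma=n-2$ for $\sigma>0$, and an empty sum is zero. Derivatives of $p$ are taken within each interval. Let $p_0$ equal $p$ on $[0,T)$ and zero afterwards. The auxiliary error and its measured value are
\begin{equation}
s\triangleq e^{(n-1)}-p^{(n-1)},\qquad \hat s\triangleq\hat e^{(n-1)}-p^{(n-1)}. \label{s}
\end{equation}
The function $p^{(n-1)}$ vanishes on both sides of every $\sigma>0$, so it is smooth on $[0,\infty)$. Note also that $\|s(0)\|\leq\delta$.

Let $\tau^{(\ell-1)}$ be locally Lipschitz, as it will be in closed loop. Repeated differentiation of \eqref{s} gives the open--loop error system
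\begin{align}
\dot s&=x_r^{(n)}-p^{(n)}-F(t,X,\tau) \label{sdot}\\
s^{(i+1)}&=N_i-G\tau^{(i)},\qquad i=1,\ldots,\ell \label{open}
\end{align}
where
\begin{equation}
N_i\triangleq x_r^{(n+i)}-p^{(n+i)}-P_i,\qquad P_i\triangleq\frac{d^i}{dt^i}F(t,X,\tau)-G\tau^{(i)}. \label{N}
\end{equation}

By the \emph{data} we mean $\mu$, $R_0$, $m$, $n$, $\ell$, $T$, $\chi$, and the fixed numbers $\lambda_i$ and $\omega_{ab}$ of Section III. A constant is \emph{uniform} if it depends only on the data.

\begin{lemma}\label{L1}
There is $\kappa\geq1$, depending only on $n$, $\ell$, $T$ and $\chi$, with the following property. Let $\sigma\in\{0,T,2T,\ldots\}$, $a\geq\delta$, and $\|s\|\leq a$ on $[\sigma,t']$. Then $\|e^{(i)}-p^{(i)}\|\leq\kappa a$ on $[\sigma,t']$ for $i\leq n-1$, and on $[\sigma+T,t']$
\begin{equation*}
\|e^{(i)}\|\leq\kappa a\quad(i\leq n-1),\qquad \|p^{(i)}\|\leq\kappa a\quad(i\leq n+\ell).
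\end{equation*}
\end{lemma}

\begin{lemma}\label{L2}
Let Assumption \ref{A1} and \eqref{ref} hold, let $\delta\leq1$, and let $\|s\|\leq1$ on $[0,t']$. There are uniform constants $R_1,B_0\geq1$ such that the following hold on this interval.
\begin{enumerate}
\item[(a)] $\|X\|\leq R_1$, and $\|x_r^{(i)}-p^{(i)}\|\leq R_1$ for $i\leq n+\ell$.
\item[(b)] Whenever $\tau=\cdots=\tau^{(\ell-1)}=0$, we have $\|s^{(i)}\|\leq B_0$ for $1\leq i\leq\ell$.
\item[(c)] For every $B>0$ there is $c\geq1$, depending only on $B$ and the data, such that for every $k\geq1$ the inequalities $\|s^{(i)}\|\leq Bk^{i-1}$, $1\leq i\leq\ell$, imply
\begin{gather*}
\|\tau^{(i)}\|\leq ck^i\quad(0\leq i\leq\ell-1),\qquad \|N_\ell\|\leq ck^\ell,\\
\|G\|\leq c,\qquad\|G^{-1}\|\leq c,\qquad\|\dot G\|\leq c(1+\|\dot\tau\|).
\end{gather*}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in Appendix \ref{AppA}.
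\end{IEEEproof}

\section{Controller Formulation}

Choose any $\varepsilon\in(0,1/2]$ and $k_0\geq1$. The signals $\tau,\ldots,\tau^{(\ell-1)}$ are states of the controller. They start at zero and never jump. The controller operates in stages $j=1,2,\ldots$, which begin at times $0=t_1<t_2<\cdots$. Stage $j$ uses the constant gain
\begin{equation}
k=4^jk_0\Big(1+\sum_{i=1}^{\ell-1}\|\tau^{(i)}(t_j)\|\Big). \label{gain}
\end{equation}
There are two kinds of stages.

\subsection{The Tracking Stage}

A tracking stage always begins with $\tau=\cdots=\tau^{(\ell-1)}=0$, so its gain is $k=4^jk_0$. The derivatives of $s$ are estimated by Levant's differentiator
\begin{equation}
\dot z_i\in z_{i+1}+\lambda_i\Lambda^{\frac{i+1}{\ell+1}}\lceil\hat s-z_0\rfloor^{\frac{\ell-i}{\ell+1}},\qquad i=0,\ldots,\ell \label{diff}
\end{equation}
with $\Lambda=k^{\ell+2}$, $z_{\ell+1}\triangleq0$, $z_0(t_j)=\hat s(t_j)$, and $z_i(t_j)=0$ for $i\geq1$. Here $\lceil a\rfloor^\alpha\triangleq|a|^\alpha\operatorname{sgn}(a)$ acts entrywise, and $\lceil0\rfloor^0\triangleq[-1,1]$. The numbers $\lambda_i$ depend only on $\ell$ and are those of Lemma \ref{L3}.

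The input is held at zero on $[t_j,t_j+1/k]$. The rest of the stage is divided into \emph{periods} $[\sigma,\sigma+T)$, the first of which has $\sigma=t_j+1/k$. These need not be aligned with the intervals in \eqref{p}. On each period, define
\begin{align}
q(t)&\triangleq\chi\Big(\frac{t-\sigma}{T}\Big)\hat s(\sigma)+\chi\big(k(t-\sigma)\big)\sum_{i=1}^{\ell}z_i(\sigma)\frac{(t-\sigma)^i}{i!} \label{q}\\
r&\triangleq z_\ell-q^{(\ell)}. \label{r}
\end{align}
The control input is generated by
\begin{equation}
\tau^{(\ell)}\in k^{\ell+1}U(r),\qquad U(r)\triangleq Q(\ln\|r\|)\frac{r}{\|r\|}\quad\text{for }r\neq0 \label{u}
\end{equation}
and $U(0)$ is the closed ball of radius $m$ about the origin. The $m\times m$ matrix $Q$ has the entries
\begin{equation}
Q_{ab}(\theta)\triangleq\cos(\omega_{ab}\theta) \label{Q}
\end{equation}
where the $m^2$ numbers $\omega_{ab}$ are linearly independent over the rationals. The square roots of the first $m^2$ primes are one choice. Note that $\|Q\|\leq m$.

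\subsection{The Reset Stage}

A reset stage returns the input and its derivatives to zero according to
\begin{equation}
\tau(t)=\chi\big(k(t-t_j)\big)\sum_{i=0}^{\ell-1}\tau^{(i)}(t_j)\frac{(t-t_j)^i}{i!},\qquad t_j\leq t\leq t_j+\frac1k . \label{reset}
\end{equation}
The signals $z_i$, $q$ and $r$ are not used and are set to zero. By \eqref{gain}, throughout such a stage
\begin{equation}
\|\tau(t)\|\leq\|\tau(t_j)\|+4^{-j}. \label{resetbound}
\end{equation}

\subsection{The Switching Rule}

Stage 1 is a tracking stage. A reset stage that reaches its full length $1/k$ is followed by a tracking stage. Otherwise, stage $j$ continues until it is \emph{interrupted} by one of the following events:
\begin{enumerate}
\item[(S1)] $\|s(t)\|=\|s(t_j)\|+2^{-j}\varepsilon$;
\item[(S2)] in a tracking stage, a period other than the first one ends, and $s$ was not identically zero on that period.
\end{enumerate}
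An interrupted stage, of either kind, is followed by a reset stage. The switching rule is used only with exact measurements.

\begin{remark}\label{R2}
Between planning and switching instants, the closed loop with $\delta=0$ is a differential inclusion whose right--hand side is upper semicontinuous with non--empty, compact, convex values. Hence solutions exist locally and can be continued while they remain bounded \cite[Section 7]{Filippov}. All results below hold for \emph{every} solution, and in particular for every Filippov solution.
\end{remark}

\begin{remark}\label{R3}
When $\delta>0$, we also allow a further measurable error of norm at most $\delta$ in the argument of $U$, and in the argument of each scalar nonlinearity in \eqref{diff}. This covers the regularization that replaces $U(r)$ by $Q(\ln\delta)r/\delta$ for $\|r\|\leq\delta$, and $\lceil a\rfloor^\alpha$ by $\delta^{\alpha-1}a$ for $|a|\leq\delta$. Indeed, each replaced value is a value of the original map at an argument within distance $\delta$. The regularized maps are single valued and Lipschitz.
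\end{remark}

\section{Stability Analysis}

The analysis starts with a bound on the plant state that holds whatever the gains are. Two lemmas then describe the differentiator and the feedback \eqref{u}. A third lemma combines them to show that a tracking stage with a large gain succeeds, and the main theorem follows from it.

\begin{theorem}\label{T1}
\textbf{(Boundedness and transient)} Let Assumption \ref{A1} and \eqref{ref} hold and let $\delta=0$. Every stage has positive length, and no solution escapes within a stage. As long as the solution is defined, $\|s\|\leq\varepsilon$, $\|X\|\leq R_1$, and
\begin{equation}
\|e^{(i)}(t)-p_0^{(i)}(t)\|\leq\kappa\varepsilon,\qquad i=0,\ldots,n-1. \label{tube}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{AppB}.
\end{IEEEproof}

Since $\kappa$ does not depend on the plant, the width of the tube \eqref{tube} can be prescribed through $\varepsilon$. Its center $p_0$ is known at $t=0$ and vanishes for $t\geq T$.

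The next lemma is Levant's result \cite{Levant03}, \cite{Levant05}, in the form needed here.

\begin{lemma}\label{L3}
For every $\ell\geq1$ there are $\lambda_0,\ldots,\lambda_\ell>0$, and $\gamma\geq1$ depending only on $\ell$ and $m$, with the following property. Let $\Lambda\geq1$, and let $f:[t_a,t_b]\to\mathbb{R}^m$ have an $\ell$--th derivative with Lipschitz constant $\Lambda$. Let $z$ solve \eqref{diff} with $f$ in place of $\hat s$, and with errors of size at most $\delta'\leq1$ in the arguments of the nonlinearities. If $\|z_i(t_a)-f^{(i)}(t_a)\|\leq E$ for $0\leq i\leq\ell$, then for these $i$
\begin{equation*}
\|z_i(t)-f^{(i)}(t)\|\leq\gamma\Lambda(\delta')^{\frac1{\ell+1}}\quad\text{when}\quad t-t_a\geq\gamma\max\Big\{\frac E\Lambda,\Big(\frac E\Lambda\Big)^{\frac1{\ell+1}}\Big\}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The deduction from the published statement is given in Appendix \ref{AppC}.
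\end{IEEEproof}

\begin{lemma}\label{L4}
For every $c\geq1$ there is $K\geq1$, depending only on $c$ and the numbers $\omega_{ab}$, with the following property. Let $L>0$, $\eta\geq0$, and let $\xi$ be absolutely continuous on $[t_a,t_b]$ with
\begin{equation*}
\dot\xi\in w(t)-L\,G(t)\,U\big(\xi+\nu(t)\big).
\end{equation*}
Suppose that on this interval
\begin{equation*}
\|w\|\leq\frac{L}{4c},\quad\|\nu\|\leq\eta,\quad\|G\|\leq c,\quad\|G^{-1}\|\leq c,\quad\|G(t)-G(t_a)\|\leq\frac1{8c}.
\end{equation*}
Then $\|\xi(t)\|\leq K\max\{\|\xi(t_a)\|,\eta\}$ on $[t_a,t_b]$.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix \ref{AppD}.
\end{IEEEproof}

In particular, if $\eta=0$ and $\xi(t_a)=0$, then $\xi$ cannot leave zero, whichever invertible matrix $G(t_a)$ is. The plan \eqref{q} is designed to produce this initial condition.

\begin{lemma}\label{L5}
Let Assumption \ref{A1} and \eqref{ref} hold. There are uniform constants $k^*\geq1/T$, $c^*$ and $B$, and for each $k\geq k^*$ there are $\delta_k\in(0,1/2]$ and $C_k\geq1$ depending only on $k$ and the data, with the following property. Suppose that $\delta\leq\delta_k$, that a tracking stage with gain $k$ begins at $t_j$, and that $\|s\|\leq1/2$ on $[0,t_j]$. Then, as long as the stage lasts,
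\begin{gather}
\|s(t)\|\leq\|s(t_j)\|+\frac{c^*}{k}<1,\qquad\|s^{(i)}(t)\|<Bk^{i-1}\quad(1\leq i\leq\ell) \label{key1}\\
\|s(t)\|+\|\dot s(t)\|\leq C_k\delta^{\frac1{\ell+1}}\qquad\text{for }t\geq t_j+\frac1k+T. \label{key2}
\end{gather}
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix \ref{AppE}.
\end{IEEEproof}

\begin{theorem}\label{T2}
\textbf{(Global finite--time exact tracking)} Fix $m,n,\ell\geq1$ and any $T>0$, $\varepsilon\in(0,1/2]$ and $k_0\geq1$. Apply the controller of Section III, with exact state measurements, to any plant \eqref{model} satisfying Assumption \ref{A1}. Take any initial state, and any reference for which \eqref{ref} holds with some $R_0$. Then every maximal solution has the following properties.
\begin{enumerate}
\item[(i)] It is defined on $[0,\infty)$, has finitely many stages, and satisfies \eqref{tube}.
\item[(ii)] The plant state, the controller states and $\tau,\dot\tau,\ldots,\tau^{(\ell)}$ are bounded. Thus $\tau\in\mathcal{C}^{\ell-1}$, and $\tau^{(\ell-1)}$ is globally Lipschitz.
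\item[(iii)] There is a finite time $t^*$ such that
\begin{equation*}
e^{(i)}(t)=0\qquad\text{for all }t\geq t^*,\quad i=0,\ldots,n.
\end{equation*}
\end{enumerate}
If $k_0\geq\max\{k^*,c^*/\varepsilon\}$, then no switching occurs and one can take $t^*=3T$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{AppF}.
\end{IEEEproof}

When bounds on the plant are known, the switching rule can be omitted.

\begin{theorem}\label{T3}
\textbf{(Fixed gain and measurement errors)} Let $\mu$ and $R_0$ be given, and run a single tracking stage for all $t\geq0$ with a fixed gain $k\geq k^*$. There is $C$, depending only on $k$ and the data, such that the following holds under Assumption \ref{A1} and \eqref{ref}. If the errors have size $\delta\leq\delta_k$, then every maximal solution is defined on $[0,\infty)$, has property (ii) of Theorem \ref{T2}, and satisfies
\begin{equation*}
\|e^{(i)}(t)\|\leq C\delta^{\frac1{\ell+1}}\qquad\text{for all }t\geq3T,\quad i=0,\ldots,n.
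\end{equation*}
\end{theorem}

\begin{corollary}\label{C1}
\textbf{(Output feedback)} Let $\mu$, $R_0$ and $T$ be given. There is a controller that uses only exact measurements of $e$ and, for all plants, references and initial states satisfying Assumption \ref{A1} and \eqref{ref}, achieves properties (ii) and (iii) of Theorem \ref{T2} with $t^*=4T$.
\end{corollary}
\begin{IEEEproof}
Both statements are proved in Appendix \ref{AppG}.
\end{IEEEproof}

By Remark \ref{R3}, Theorem \ref{T3} applies to the Lipschitz regularization of the controller. Exact tracking is therefore the limit of what ordinary differential equations achieve, with a bound on $\tau^{(\ell)}$ that is independent of $\delta$.

\begin{theorem}\label{T4}
\textbf{(Necessity)} For a plant \eqref{affine} with $h,g\in\mathcal{C}^1$, the following are equivalent.
\begin{enumerate}
\item[(a)] The matrix $g(X)$ is invertible for every $X$.
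\item[(b)] The controller of Section III with $\ell=1$ and $\delta=0$ achieves (i)--(iii) of Theorem \ref{T2} for every initial state and every admissible reference.
\item[(c)] For every smooth periodic reference, some bounded continuous input and some initial state give $e^{(i)}(t)\to0$ as $t\to\infty$ for $i=0,\ldots,n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{AppH}.
\end{IEEEproof}

\begin{remark}
None of the proofs relies on \cite{Bidikli}. The integral inequality of \cite[Lemma 1]{Bidikli} bounds $\int|\dot f|$ by $\gamma_1+\gamma_2\int|f|+|f|$ whenever $f$ and $\dot f$ are bounded, and it does not hold with constants independent of time. For $f(t)=\sin(t^2)/t$ on $[1,\infty)$, the integral of $|\dot f|$ over $[1,t]$ grows linearly, while that of $|f|$ is at most $\ln t$. This observation concerns the proof of \cite[Theorem 2]{Bidikli}; it does not decide whether the RISE controller there converges.
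\end{remark}

\begin{remark}
The controller is more complex than a RISE controller. For small $k_0$, Theorem \ref{T2} gives no a priori bound on $t^*$, since a gain that suffices for a long time may be defeated by a later disturbance. The test (S2) needs exact measurements, and robustness to errors is proved only for a fixed gain. The constants have not been optimized, and $\delta_k$ may be very small.
\end{remark}

\section{Examples}

The following examples are verified analytically; no simulations are reported.

The two--link manipulator of \cite[Section V]{Bidikli} has the form \eqref{affine} with smooth $h$ and
\begin{equation*}
g=(\det H)H^{-1}W,\qquad W=\begin{bmatrix}1&1\\0&1\end{bmatrix}
\end{equation*}
where $H$ is the inertia matrix. With the parameters $a_1=4.42$, $a_2=0.97$, $a_3=1.04$ and $a_4=0.6$ used there,
\begin{equation*}
\det H=a_1a_2-a_2^2-(a_3\cos x_2+a_4\sin x_2)^2\geq1.9 .
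\end{equation*}
Hence Theorem \ref{T2} applies for every $\ell$. The same controller, without retuning, works when $W$ is replaced by any invertible matrix. In particular, the actuators may be exchanged or reversed.

For a second example, let $\mathcal{R}(\phi)$ be the planar rotation by the angle $\phi$, let $h$ be any smooth function, and consider
\begin{equation}
\ddot x=h(x,\dot x)+\mathcal{R}(\dot x_1)\tau,\qquad x_r(t)=\begin{bmatrix}\pi\sin t&0\end{bmatrix}^T. \label{ex}
\end{equation}
Along the reference, the gain runs through all rotations in every cycle. Its first leading minor changes sign, so \cite{Bidikli} does not apply. The gain takes both values $I_2$ and $-I_2$. It therefore lies in no convex set of nonsingular matrices, and no constant matrix factor makes it sign definite. Theorem \ref{T2} gives global exact tracking for \eqref{ex}. By Remark \ref{R1}, it still does so when $\tau$ is replaced by the non--affine term $\mathcal{R}(\|\tau\|^2)\tau$, whose inverse is $v\mapsto\mathcal{R}(-\|v\|^2)v$.

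\section{Conclusion}

With exact state measurements, one controller achieves global finite--time exact tracking for all square systems satisfying Assumption \ref{A1}, using an input with $\ell$ bounded derivatives. It needs neither the control directions nor any bound on the plant. For continuously differentiable time--invariant affine systems the result is sharp. If the error and its first $n$ derivatives can be driven to zero with a bounded input for every smooth periodic reference when the model is known, then they can be made exactly zero in finite time when it is not.

\begin{thebibliography}{99}

\bibitem{Costa} R. R. Costa, L. Hsu, A. K. Imai, and P. Kokotovi\'c, ``Lyapunov-based adaptive control of MIMO systems,'' \emph{Automatica}, vol. 39, pp. 1251--1257, 2003.

\bibitem{ByrnesWillems} C. I. Byrnes and J. C. Willems, ``Adaptive stabilization of multivariable linear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1984.

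\bibitem{Martensson} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems \& Control Letters}, vol. 6, pp. 87--91, 1985.

\bibitem{Drakunov} S. V. Drakunov, ``Sliding mode control of the systems with uncertain direction of control vector,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1993.

\bibitem{BPU} G. Bartolini, A. Pisano, and E. Usai, ``On the second-order sliding mode control of nonlinear systems with uncertain control direction,'' \emph{Automatica}, vol. 45, 2009.

\bibitem{OPH} T. R. Oliveira, A. J. Peixoto, and L. Hsu, ``Sliding mode control of uncertain multivariable nonlinear systems with unknown control direction via switching and monitoring function,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.

\bibitem{Zhou} B. Zhou, X. Huang, and Y. Song, ``Asymptotic tracking control of uncertain MIMO nonlinear systems with less conservative controllability conditions,'' arXiv:2208.01822, 2022.

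\bibitem{Scheinker} A. Scheinker and M. Krsti\'c, ``Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.

\bibitem{WangTanPu} W. Wang, Y. Tan, and Y. Pu, ``Model-free output tracking of nonlinear systems via high-frequency dither,'' arXiv:2611.36968, 2026.

\bibitem{Xian} B. Xian, D. M. Dawson, M. S. de Queiroz, and J. Chen, ``A continuous asymptotic tracking control strategy for uncertain nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 49, pp. 1206--1211, 2004.

\bibitem{Chen} J. Chen, A. Behal, and D. M. Dawson, ``Robust feedback control for a class of uncertain MIMO nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 53, pp. 591--596, 2008.

\bibitem{Bidikli} B. Bidikli, E. Tatlicioglu, E. Zergeroglu, and A. Bayrak, ``An asymptotically stable continuous robust controller for a class of uncertain MIMO nonlinear systems,'' arXiv:1301.5483, 2013.

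\bibitem{Patil22} O. S. Patil, A. Isaly, B. Xian, and W. E. Dixon, ``Exponential stability with RISE controllers,'' \emph{IEEE Control Systems Letters}, vol. 6, 2022.

\bibitem{Patil26} O. S. Patil, ``Output feedback RISE controllers with exponential tracking,'' arXiv:2612.14362, 2026.

\bibitem{Gkesoulis} A. K. Gkesoulis, C. K. Verginis, G. C. Karras, and C. P. Bechlioulis, ``Integrating prescribed performance and RISE control for asymptotic tracking of uncertain high-order nonlinear systems,'' arXiv:2610.04465, 2026.

\bibitem{Moreno} J. A. Moreno, H. R\'{\i}os, L. Ovalle, and L. Fridman, ``Multivariable super-twisting algorithm for systems with uncertain input matrix and perturbations,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.

\bibitem{Nunes} E. V. L. Nunes and L. Hsu, ``Householder-based design of multivariable super-twisting algorithm,'' arXiv:2612.10115, 2026.

\bibitem{BPZ} G. Bartolini, E. Punta, and T. Zolezzi, ``Multi-input sliding mode control of nonlinear uncertain affine systems,'' \emph{Int. J. Control}, vol. 84, 2011.

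\bibitem{Levant03} A. Levant, ``Higher-order sliding modes, differentiation and output-feedback control,'' \emph{Int. J. Control}, vol. 76, pp. 924--941, 2003.

\bibitem{LevantAl} A. Levant and L. Alelishvili, ``Integral high-order sliding modes,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.

\bibitem{Miller} D. E. Miller and E. J. Davison, ``An adaptive controller which provides an arbitrarily good transient and steady-state response,'' \emph{IEEE Trans. Autom. Control}, vol. 36, pp. 68--81, 1991.

\bibitem{Filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.

\bibitem{Levant05} A. Levant, ``Homogeneity approach to high-order sliding mode design,'' \emph{Automatica}, vol. 41, pp. 823--830, 2005.

\bibitem{Hardy} G. H. Hardy and E. M. Wright, \emph{An Introduction to the Theory of Numbers}, 5th ed. Oxford: Oxford University Press, 1979.

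\end{thebibliography}

\appendices

\section{Proofs of Lemmas \ref{L1} and \ref{L2}}\label{AppA}

\begin{IEEEproof}[Proof of Lemma \ref{L1}]
On each interval of \eqref{p}, the function $e-p$ has the $(n-1)$--th derivative $s$. Its lower derivatives have norm at most $\delta\leq a$ at the left endpoint. Taylor's formula gives $\|e^{(i)}-p^{(i)}\|\leq\exp(T)a$ for $i\leq n-1$.

All derivatives of $p$ vanish near the right endpoint. The measured values that define the next plan therefore have norm at most $(\exp(T)+1)a$. That plan is a linear combination of these values with fixed smooth coefficient functions. Hence its derivatives up to order $n+\ell$ are bounded by a multiple of $a$ that depends only on $n$, $\ell$, $T$ and $\chi$. The bound on $e^{(i)}$ follows from the triangle inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{L2}]
The first plan and its derivatives up to order $n+\ell$ are bounded in terms of the data. Part (a) then follows from Lemma \ref{L1} with $\sigma=0$ and $a=1$.

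Assign the weight $i$ to the entries of $\tau^{(i)}$ for $i\geq1$. We claim that $P_i$ is a polynomial in the entries of $\dot\tau,\ldots,\tau^{(i-1)}$ of weighted degree at most $i$. Its coefficients are polynomials in $X$, in $F$, and in the partial derivatives of $F$ up to order $i$. This holds for
\begin{equation*}
P_1=\frac{\partial F}{\partial t}+\frac{\partial F}{\partial X}\dot X
\end{equation*}
because the entries of $\dot X$ are entries of $X$ or of $F$. The claim passes to $P_{i+1}=\dot P_i+\dot G\tau^{(i)}$, because a time derivative raises the weighted degree by at most one.

If $\tau=\cdots=\tau^{(\ell-1)}=0$, then $F$ and $P_1,\ldots,P_{\ell-1}$ are bounded by uniform constants, by part (a) and Assumption \ref{A1}(a). Part (b) follows from \eqref{sdot} and \eqref{open}.

For part (c), the inequality $\|\dot s\|\leq B$ and \eqref{sdot} give $\|F\|\leq R_1+B$. Hence $\|\tau\|\leq\mu(R_1+B)$ by Assumption \ref{A1}(b). Assumption \ref{A1}(a) now bounds $G$, $G^{-1}$, the first partial derivatives of $G$, and the coefficients of all $P_i$, independently of $k$. This proves the three bounds on $G$.

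The remaining bounds follow by induction on $i=1,\ldots,\ell$, with implied constants depending only on $B$ and the data. If $\|\tau^{(i')}\|=O(k^{i'})$ for all $i'<i$, then the degree bound gives $\|N_i\|=O(k^i)$. If also $i\leq\ell-1$, then $\tau^{(i)}=G^{-1}(N_i-s^{(i+1)})=O(k^i)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T1}}\label{AppB}

\begin{IEEEproof}
Since $s$ is continuous, (S1) cannot occur immediately after $t_j$. The other ways of ending a stage take a time of at least $1/k$. Hence each stage has positive length.

By (S1), $\|s\|\leq\|s(t_j)\|+2^{-j}\varepsilon$ during stage $j$. Since $s(0)=0$, summation over the stages gives $\|s\|\leq\varepsilon$. Lemma \ref{L2}(a) bounds $X$, and Lemma \ref{L1} with $\sigma=0$ and $a=\varepsilon$ gives \eqref{tube}.

Within a stage, $\tau^{(\ell)}$ is bounded, and the right--hand side of \eqref{diff} grows at most linearly in $z$. Thus no state escapes in finite time. A bounded part of a stage contains finitely many planning instants. By Remark \ref{R2}, the solution continues until the stage ends, or for all time if it never ends.
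\end{IEEEproof}

\section{Proof of Lemma \ref{L3}}\label{AppC}

\begin{IEEEproof}
The argument follows \cite{Levant05}. It suffices to treat one entry. The variables $\zeta_i=(z_i-f^{(i)})/\Lambda$ satisfy
\begin{equation}
\dot\zeta_i\in\zeta_{i+1}-\lambda_i\lceil\zeta_0+\nu_i\rfloor^{\frac{\ell-i}{\ell+1}},\qquad i=0,\ldots,\ell \label{norm}
\end{equation}
where $\zeta_{\ell+1}\in[-1,1]$ is an input and $|\nu_i|\leq\delta'$. Put
\begin{equation*}
|\zeta|_h\triangleq\max_{0\leq i\leq\ell}|\zeta_i|^{1/(\ell+1-i)}.
\end{equation*}
We use the following published result \cite{Levant03}, \cite{Levant05}: there are positive gains $\lambda_i$ for which \eqref{norm} with $\nu_i=0$ is globally uniformly finite--time stable. In particular, there is $T_0>0$ such that all its solutions with $|\zeta(0)|_h\leq1$ vanish for $t\geq T_0$.

By linear growth, there is $M_0\geq1$ such that all solutions with $|\zeta(0)|_h\leq1$ and $|\nu_i|\leq1$ satisfy $|\zeta|_h\leq M_0$ on $[0,T_0]$. There is also $\delta_0\in(0,1]$ such that these solutions satisfy $|\zeta(T_0)|_h\leq1/2$ when $|\nu_i|\leq\delta_0$. Otherwise, a sequence of counterexamples with errors tending to zero would have a uniformly convergent subsequence. Its limit would be an unperturbed solution \cite[Section 7]{Filippov} with $\zeta(T_0)\neq0$.

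The inclusion \eqref{norm} is invariant under the scaling $t\mapsto Rt$, $\zeta_i\mapsto R^{\ell+1-i}\zeta_i$, $\nu_i\mapsto R^{\ell+1}\nu_i$. For $\delta'=0$, this shows that $\zeta$ vanishes after the time $T_0|\zeta(t_a)|_h$.

For $\delta'>0$, put $R'=(\delta'/\delta_0)^{1/(\ell+1)}$. For every $R\geq R'$, a solution starting in $\{|\zeta|_h\leq R\}$ stays in $\{|\zeta|_h\leq M_0R\}$ for the time $RT_0$, and then lies in $\{|\zeta|_h\leq R/2\}$. Repeated halving brings it into $\{|\zeta|_h\leq R'\}$ within the time $2T_0|\zeta(t_a)|_h$. Repeating the step with $R=R'$ gives $|\zeta|_h\leq M_0R'$ from then on.

Finally, $|\zeta(t_a)|_h\leq\max\{E/\Lambda,(E/\Lambda)^{1/(\ell+1)}\}$ and $|\zeta_i|\leq|\zeta|_h^{\ell+1-i}$. Since $\delta'\leq1$, the lemma holds with a suitable $\gamma$.
\end{IEEEproof}

\section{Proof of Lemma \ref{L4}}\label{AppD}

\begin{IEEEproof}
By Kronecker's theorem \cite[Chapter XXIII]{Hardy}, the curve $\theta\mapsto(\omega_{ab}\theta\bmod2\pi)_{a,b}$ is dense in the $m^2$--dimensional torus. By compactness, a bounded piece of the curve comes within any given positive distance of every point. Shifting the parameter interval translates this piece on the torus, so every parameter interval of the same length has the same property.

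Consequently there is $\theta_0>0$ such that, for every matrix $Q^*$ with entries in $[-1,1]$, every closed interval of length $\theta_0$ contains a point $\theta$ with
\begin{equation}
\|Q(\theta)-Q^*\|\leq\frac1{16c^2}. \label{net}
\end{equation}
Since $Q$ is Lipschitz, there is $\beta\in(0,1/8]$ such that
\begin{equation}
\|Q(\theta')-Q(\theta)\|\leq\frac1{16c^2}\qquad\text{whenever }|\theta'-\theta|\leq3\beta. \label{lip}
\end{equation}

Take $Q^*=G(t_a)^{-1}/c$, which has norm at most $1$. Let $R>\max\{\|\xi(t_a)\|,\eta/\beta\}$ be arbitrary, and choose $\theta\in[\ln R,\ln R+\theta_0]$ satisfying \eqref{net}. Consider a time at which $\xi$ lies in the shell
\begin{equation}
\theta\leq\ln\|\xi\|\leq\theta+\beta. \label{shell}
\end{equation}
There $\|\nu\|\leq\beta\|\xi\|$. Hence $v\triangleq\xi+\nu$ is non--zero, and
\begin{equation*}
\big|\ln\|v\|-\theta\big|\leq3\beta,\qquad\frac{\xi^Tv}{\|\xi\|\|v\|}\geq\frac{1-\beta}{1+\beta}\geq\frac34 .
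\end{equation*}
Using \eqref{net}, \eqref{lip} and $G(t_a)Q^*=I_m/c$, we obtain
\begin{equation*}
\Big\|G(t)Q(\ln\|v\|)-\frac1cI_m\Big\|\leq c\,\|Q(\ln\|v\|)-Q^*\|+\|G(t)-G(t_a)\|\leq\frac1{4c}.
\end{equation*}
Therefore, at almost all times at which \eqref{shell} holds,
\begin{equation*}
\frac{d}{dt}\|\xi\|\leq\frac{L}{4c}-L\Big(\frac3{4c}-\frac1{4c}\Big)<0.
\end{equation*}
Since $\|\xi(t_a)\|<\exp(\theta)$, the solution cannot cross the inner boundary of the shell. Thus $\|\xi\|\leq\exp(\theta)\leq\exp(\theta_0)R$ on $[t_a,t_b]$. Letting $R$ decrease to $\max\{\|\xi(t_a)\|,\eta/\beta\}$, which may be zero, proves the lemma with $K=\exp(\theta_0)/\beta$.
\end{IEEEproof}

\section{Proof of Lemma \ref{L5}}\label{AppE}

\begin{IEEEproof}
We first fix the constants, and then estimate $s$ on successive parts of the stage.

\subsection*{The Constants:}
The second term of \eqref{q} equals $\sum_{i=1}^\ell z_i(\sigma)k^{-i}\phi_i(k(t-\sigma))$, where the functions $\phi_i(u)=\chi(u)u^i/i!$ are smooth and have bounded support. Put $A\triangleq\max_{1\leq i\leq\ell}\|z_i(\sigma)\|$. There is therefore $b\geq1$, depending only on $\chi$, $T$ and $\ell$, such that for $k\geq1$ and $1\leq i\leq\ell+1$
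\begin{equation}
\|q\|\leq\|\hat s(\sigma)\|+\frac{bA}{k},\qquad\|q^{(i)}\|\leq b\big(\|\hat s(\sigma)\|+A\big)k^{i-1}. \label{qb}
\end{equation}
Define
\begin{equation*}
B\triangleq b(B_0+3)+2,\qquad c^*\triangleq B_0+b(B_0+1)+1 .
\end{equation*}
Let $c$ be the constant of Lemma \ref{L2}(c) for this $B$, let $K$ be that of Lemma \ref{L4} for this $c$, and put
\begin{equation}
k^*\triangleq\max\big\{1/T,\ 2cm,\ \gamma^{\ell+1}B_0,\ 4c(c+B),\ 3c^*\big\}. \label{kstar}
\end{equation}
For $k\geq k^*$, let $\Gamma\triangleq c(1+ck+mk^2)$ and let $M$ be the least integer with $M\geq8c\Gamma T$. Define
\begin{equation*}
\eta\triangleq3\gamma\Lambda\delta^{\frac1{\ell+1}},\qquad\eta'\triangleq\exp(T)K^M\eta .
\end{equation*}
Choose $\delta_k\in(0,1/2]$ so that $\delta\leq\delta_k$ implies
\begin{equation}
\delta\leq\eta\leq\eta'\leq\frac1{8bk}. \label{small}
\end{equation}

Let $J=[t_j,t']$ be any interval within the stage on which
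\begin{equation}
\|s\|\leq1,\qquad\|s^{(i)}\|\leq Bk^{i-1}\quad(1\leq i\leq\ell). \label{boot}
\end{equation}
By Lemma \ref{L2}(b), these inequalities are strict at $t_j$. We show that \eqref{key1} and \eqref{key2} hold on $J$. The inequalities \eqref{boot} are then strict on $J$, so by continuity they persist throughout the stage. All intervals below are intersected with $J$.

\subsection*{The Initial Interval:}
On $[t_j,t_j+1/k]$ the input is zero. Lemma \ref{L2}(b) gives
\begin{equation}
\|s^{(i)}\|\leq B_0<B\quad(1\leq i\leq\ell),\qquad\|s\|\leq\|s(t_j)\|+\frac{B_0}{k}. \label{hold}
\end{equation}

\subsection*{The Differentiator:}
On $J$, \eqref{open} and Lemma \ref{L2}(c) give
\begin{equation*}
\|s^{(\ell+1)}\|\leq ck^\ell+cmk^{\ell+1}\leq k^{\ell+2}=\Lambda .
\end{equation*}
Apply Lemma \ref{L3} with $f=s$, $E=B_0$ and $\delta'=2\delta$. By \eqref{kstar}, $B_0\leq\Lambda$ and $\gamma(B_0/\Lambda)^{1/(\ell+1)}\leq1/k$. Hence
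\begin{equation}
\|z_i-s^{(i)}\|+\delta\leq\eta\qquad\text{for }t\geq t_j+1/k,\quad0\leq i\leq\ell. \label{est}
\end{equation}

\subsection*{A Period with $A\leq B_0+1$:}
Since $\|\hat s(\sigma)\|\leq2$, \eqref{qb} gives $\|q^{(i)}\|\leq(B-2)k^{i-1}$ for $1\leq i\leq\ell+1$. By \eqref{open}, \eqref{u} and \eqref{est}, the signal $\xi\triangleq s^{(\ell)}-q^{(\ell)}$ satisfies
\begin{equation*}
\dot\xi\in N_\ell-q^{(\ell+1)}-k^{\ell+1}G\,U(\xi+\nu),\qquad\|\nu\|\leq\eta,\quad\|\xi(\sigma)\|\leq\eta .
\end{equation*}
Moreover,
\begin{equation*}
\|N_\ell-q^{(\ell+1)}\|\leq(c+B)k^\ell\leq\frac{k^{\ell+1}}{4c}.
\end{equation*}
We have $\|\dot\tau\|\leq ck$ if $\ell\geq2$, and $\|\dot\tau\|\leq mk^2$ if $\ell=1$. In both cases $\|\dot G\|\leq\Gamma$. Divide the period into $M$ equal parts. On each part $G$ changes by at most $1/(8c)$, so $M$ applications of Lemma \ref{L4} give $\|\xi\|\leq K^M\eta$.

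The derivatives of $s-q$ of order less than $\ell$ have norm at most $\eta$ at $\sigma$. Taylor's formula yields
\begin{equation}
\|s^{(i)}-q^{(i)}\|\leq\eta',\qquad0\leq i\leq\ell \label{follow}
\end{equation}
on the period. In particular, $\|s^{(i)}\|\leq(B-2)k^{i-1}+1<Bk^{i-1}$ for $1\leq i\leq\ell$.

\subsection*{Induction over the Periods:}
For the first period, $A\leq B_0+1$ by \eqref{hold} and \eqref{est}. Then \eqref{qb}, \eqref{follow} and \eqref{small} give
\begin{equation*}
\|s\|\leq\|s(t_j)\|+\frac{B_0}{k}+\delta+\frac{b(B_0+1)}{k}+\eta'\leq\|s(t_j)\|+\frac{c^*}{k}.
\end{equation*}

Suppose that \eqref{follow} holds on some period. Since $1/k\leq T$, the plan $q$ vanishes near the end of that period. At the start $\sigma$ of the next period, therefore, $\|s^{(i)}(\sigma)\|\leq\eta'$ for $0\leq i\leq\ell$. It follows that $\|\hat s(\sigma)\|\leq2\eta'$ and $A\leq2\eta'\leq1$. Thus \eqref{follow} holds on the next period as well, and \eqref{qb} gives there
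\begin{equation*}
\|s\|\leq5b\eta'\leq\frac1k,\qquad\|\dot s\|\leq5b\eta'.
\end{equation*}
This proves \eqref{key2} with $C_k=30\,b\gamma\Lambda\exp(T)K^M$. Since $\|s(t_j)\|+c^*/k\leq1/2+1/3<1$, it also completes the proof of \eqref{key1}.
\end{IEEEproof}

\section{Proof of Theorem \ref{T2}}\label{AppF}

\begin{IEEEproof}
By Theorem \ref{T1}, $\|s\|\leq\varepsilon\leq1/2$ at all times. Consider a tracking stage whose index satisfies
\begin{equation}
4^jk_0\geq k^*,\qquad 2^jk_0>c^*/\varepsilon. \label{large}
\end{equation}
Lemma \ref{L5} applies with $\delta=0$. By \eqref{key1}, $\|s\|$ exceeds $\|s(t_j)\|$ by at most $c^*/k<2^{-j}\varepsilon$, which excludes (S1). By \eqref{key2}, $s$ vanishes after the first period, which excludes (S2). Such a stage never ends.

Suppose that there are infinitely many stages, whether or not their starting times accumulate. Since \eqref{large} holds for all large $j$, only finitely many of them are tracking stages. From some index on, all stages are therefore interrupted reset stages. By \eqref{resetbound}, $\tau$ has a common bound over all of these. Then \eqref{sdot}, Lemma \ref{L2}(a) and Assumption \ref{A1}(a) give a common bound $c'$ on $\|\dot s\|$. During reset stage $j$, the signal $s$ thus moves by at most $c'/k\leq c'4^{-j}$. For large $j$ this is less than $2^{-j}\varepsilon$, so the stage is not interrupted. This is a contradiction.

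Hence there is a last stage. It is a tracking stage, because every reset stage ends. By Theorem \ref{T1} it extends to $t=\infty$, which proves (i).

Since (S2) never occurs in the last stage, there is a multiple $\sigma$ of $T$ such that $s=0$ on $[\sigma,\infty)$. This holds whether or not the last gain exceeds $k^*$. Lemma \ref{L1} with $a=0$ gives $e=0$ on $[\sigma+T,\infty)$. As $e\in\mathcal{C}^n$, this proves (iii).

On $[\sigma,\infty)$, Lemma \ref{L2}(c) with $B=k=1$ bounds $\tau,\ldots,\tau^{(\ell-1)}$. Lemma \ref{L3} with $f=0$ shows that $z$ vanishes after a finite time. The signals $q$ and $r$ vanish from the following period on. All of these signals are bounded on the preceding compact interval. The state $X$ and the plan $p$ are bounded by Lemma \ref{L2}(a). Finally, $\tau^{(\ell)}$ is bounded in each of the finitely many stages, and $\tau,\ldots,\tau^{(\ell-1)}$ are continuous across stages. This proves (ii).

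If $k_0\geq\max\{k^*,c^*/\varepsilon\}$, then \eqref{large} holds for $j=1$, so there is only one stage. Since $1/k+T\leq2T$, we can take $\sigma=2T$ and $t^*=3T$.
\end{IEEEproof}

\section{Proofs of Theorem \ref{T3} and Corollary \ref{C1}}\label{AppG}

\begin{IEEEproof}[Proof of Theorem \ref{T3}]
Since $\|s(0)\|\leq\delta\leq1/2$, Lemma \ref{L5} applies with $t_j=0$. By \eqref{key1} and Lemma \ref{L2}, the signals $X,p,\tau,\ldots,\tau^{(\ell-1)}$ have bounds that depend only on $k$ and the data. Also $\|\tau^{(\ell)}\|\leq mk^{\ell+1}$. The state $z$ is bounded on $[0,1/k]$ by linear growth, and afterwards by \eqref{est}. Then \eqref{qb} bounds $q$ and $r$. Thus the solution is global and has property (ii).

The estimate \eqref{key2} holds for $t\geq2T$. Apply Lemma \ref{L1} with $\sigma=2T$ and $a=C_k\delta^{1/(\ell+1)}\geq\delta$. Together with $e^{(n)}=\dot s+p^{(n)}$, it gives the claim with $C=(\kappa+1)C_k$.
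\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{C1}]
For $n=1$, the controller of Theorem \ref{T3} already uses only $e$. Let $n\geq2$. By Assumption \ref{A1}(a), there is a uniform $t_d\in(0,T]$ such that $\tau=0$ keeps $\|X\|\leq R_0+1$ on $[0,t_d]$. Design the fixed gain controller of Theorem \ref{T3} for the initial time $t_d$, with $R_0+1$ in place of $R_0$. With exact measurements, it keeps $\|X\|$ and $\|\tau\|$ below a constant $R_2\geq R_0+1$ that depends only on its gain and the data.

Hold $\tau=0$ until $t_d$, and then run this controller. In place of $e,\ldots,e^{(n-1)}$, use the states of a differentiator of order $n-1$, as in Lemma \ref{L3}, driven by $e$ and started from zero at $t=0$. Its initial errors are at most $2R_0$. Choose its parameter $\Lambda'\geq1+R_0+\mu(R_2+1)$ so large that the settling time in Lemma \ref{L3} is at most $t_d$.

As long as $\|X\|$ and $\|\tau\|$ are at most $R_2+1$, we have $\|e^{(n)}\|\leq\Lambda'$, so the estimates are exact for $t\geq t_d$. The trajectory is then a state feedback trajectory, and so $\|X\|$ and $\|\tau\|$ are at most $R_2$. By continuity, the level $R_2+1$ is never reached. The estimates therefore remain exact and bounded, and Theorem \ref{T3} with $\delta=0$ gives the claim for $t\geq t_d+3T$.
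\end{IEEEproof}

\section{Proof of Theorem \ref{T4}}\label{AppH}

\begin{IEEEproof}
By Remark \ref{R1} and Theorem \ref{T2}, (a) implies (b). It is immediate that (b) implies (c).

Suppose that (a) fails, so that $v^Tg(X_0)=0$ for some $X_0$ and some unit vector $v$. Choose a smooth reference of period $1$ whose derivatives of orders $0,\ldots,n-1$ at $t=0$ form $X_0$, and for which $x_r^{(n)}(0)=h(X_0)+v$. Let $\tau$ be bounded and continuous, and suppose that $e^{(i)}\to0$ for $i\leq n-1$. Then $X(j)\to X_0$ along the integers $j$, and
\begin{equation*}
v^Te^{(n)}(j)=1+v^T\big(h(X_0)-h(X(j))\big)-v^Tg(X(j))\tau(j)\to1 .
\end{equation*}
Hence $e^{(n)}$ does not tend to zero, and (c) fails.
\end{IEEEproof}

\end{document}
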